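# The Price of Insensitivity in Optimal Control with Uncertain Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Cooman and Troffaes derived a Bellman equation for optimality criteria that satisfy the principle of optimality and are insensitive to the omission of non-optimal paths. We study the computational cost of a weak form of the second condition: an algorithm's answer should not change when strictly dominated paths are removed. Our systems are finite and deterministic, their horizon is unrestricted, and the uncertainty is a fixed polytope of probabilities on $d$ states of the world. Unless $\mathsf P=\mathsf{NP}$, a polynomial-time algorithm of any kind is insensitive exactly when its answer is determined by the Bayes paths. For worst-case losses, the best approximation ratio of such an algorithm is then exactly $d$. For bounded gains, we next require only that paths dominated by a margin $\eta$ be ignored. Any fixed additive accuracy for the worst-case gain is then attainable, with a random table drawn once, in time $\eta^{-(d-1)/2}$ times a polynomial in the system size and $\log(1/\eta)$. For small errors this exponent is optimal under the randomised Strong Exponential Time Hypothesis.

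*Key words:* optimal control, dynamic programming, imprecise probabilities, maximality, E-admissibility, lower bounds

## 1 Introduction to the Problem

Suppose there are two states of the world, and that three paths are available, with gains $\langle-10,0\rangle$, $\langle0,-10\rangle$ and $\langle-6,-6\rangle$. The third is a hedge. It has the best worst case, although it maximises the expected gain under no probability. We might ask three things of a control algorithm: that it be fast, that it take the hedge in this one example, and that it never change its answer merely because new paths are offered that are surely worse than existing ones. We shall see that these requests are incompatible, unless $\mathsf P=\mathsf{NP}$.

The last request comes from De Cooman and Troffaes [1]. They proved that dynamic programming works for an optimality criterion that satisfies Bellman's principle and is *insensitive to the omission of non-optimal paths*. They verified both conditions for $\underline P$-maximality and for $\mathcal M$-maximality, also called E-admissibility. In their analysis insensitivity is the mild condition. On finite systems it holds for every criterion they consider, including $\underline P$-maximinity, for which their recursion fails.

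One may therefore hope to improve on their results by keeping insensitivity, and replacing the recursion by a better algorithm or the criterion by an approximate one. How much can be achieved in this way? Theorem 7 shows that, unless $\mathsf P=\mathsf{NP}$, an insensitive polynomial-time algorithm can respond to nothing but the Bayes paths. And what does it cost to do better, if only clearly dominated paths need be ignored? Theorems 11 and 13 answer this for the worst-case criterion, with a conditional lower bound and an algorithm that matches its exponent. Section 2 introduces the concepts, Section 3 proves the results, and Section 4 returns to the example above.

The conditions of [1] were extended to decision trees by Huntley and Troffaes [2]. Hardness is known for particular tasks, such as two-objective and min–max path problems [3,4], and maximin evaluation in decision trees [5]. Closest to our work is that of Bökler et al. [6, Theorem 4.4], who hide a knapsack problem beneath two paths. The last step of our reduction is a gadget of that kind. These reductions, however, are designed for a known criterion and for exact solutions. They do not apply to approximate answers, which for min–max paths with fixed $d$ can be found in fully polynomial time [7]. Camara [8] showed that tractability severely restricts expected-utility maximisers, and that good approximations may have to violate their axioms.

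We assume no objective function, no ordering, no continuity and no principle of optimality. Our algorithms may even depend on how the system is written down. The result is thus in the spirit of Rice's theorem [9]. Its new ingredient is a procedure that interrogates an unknown algorithm until it finds a place where a hard problem can be hidden.

### 1.1 The System

Fix a set $\Omega=\{1,\dots,d\}$ of states of the world, with $d\ge2$. A *gamble* is a real function on $\Omega$, and $\|X\|$ is its supremum norm. Numbers are identified with constant gambles. For vectors, $|t|$ is the Euclidean norm and $|t|_\infty$ the maximum norm.

A *transition* $(k,x,u,y,g)$ records that control $u$, applied in state $x$ at time $k$, leads to state $y$ and yields the rational-valued gamble $g$. States and controls are named by binary strings. There is an initial state $x_0$, which occurs only at time $0$, and a rest state $\dagger$, from which no transition leaves.

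A *path* $\pi$ is a sequence of consecutive transitions, at times $0,1,2,\dots$, from $x_0$ to $\dagger$. Its *gain* $J(\pi)$ is the sum of their gambles. A *system* $S$ is a non-empty finite set of transitions, at most one for each $(k,x,u)$, each of which lies on a path of $S$. Letting paths idle in $\dagger$ with zero gain gives a system in the sense of [1].

We encode $S$ as a sorted list, with numbers in binary, and write $|S|$ for the length of this encoding. No horizon is prescribed separately. Paths are ordered lexicographically, which gives a meaning to the *first* path with some property.

### 1.2 Subsystems and Branches

A *subsystem* of $S$ is a subset that is itself a system. A *branch* for $S$ is a system $B$ that shares with $S$ no states other than $x_0$ and $\dagger$, and no control at time $0$. The paths of $S\cup B$ are then those of $S$ together with those of $B$. New branches are always given fresh names.

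A *chain* is a branch consisting of one forced step with gain $Y_0$, followed by $n\ge0$ steps, the $i$th of which offers the gains $0$ and $Y_i$. Its gains are the gambles $Y_0+\sum_i z_iY_i$ with $z\in\{0,1\}^n$.

### 1.3 The Uncertainty Model

Fix a non-empty polytope $\mathcal M$ of linear previsions (expectation operators) with rational vertices, and let $\underline P(X)=\min_{P\in\mathcal M}P(X)$. In the *vacuous* model, $\mathcal M$ contains all linear previsions, so $\underline P(X)=\min X$.

For $\eta>0$, a path $\pi$ is *$\eta$-dominated* in $S$ if $\underline P(J(\pi')-J(\pi))\ge\eta$ for some path $\pi'$ of $S$. It is *dominated* if this holds for some $\eta>0$. The *$\underline P$-maximal* paths of [1] are those that are not dominated and whose gains are maximal in the pointwise order.

## 2 Insensitive Rules

### 2.1 Insensitivity

**Definition 1** *A* rule *is any map $\Phi$ from systems to finite strings. It is* $\eta$-insensitive *if $\Phi(S')=\Phi(S)$ whenever $S'$ is a subsystem of $S$ and every path of $S$ that is not a path of $S'$ is $\eta$-dominated in $S$. It is* insensitive *if this holds for every $\eta>0$.*

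The string may describe a path, a set of paths, a value or a single bit. If an optimality operator never selects a dominated path and is insensitive in the sense of [1, Definition 11], then every function of its set of optimal paths is an insensitive rule. A failure of insensitivity resembles the decoy effect of consumer research [10]: a useless option changes the decision.

### 2.2 Bayes Paths

**Definition 2** *A path of $S$ is* Bayes *if it maximises $P(J(\cdot))$ over the paths of $S$ for some $P\in\mathcal M$. The subsystem of all transitions that lie on Bayes paths is denoted by $\operatorname{core}(S)$.*

The *$\mathcal M$-maximal* paths of [1] are the Bayes paths whose gains are maximal in the pointwise order.

**Lemma 3** *(i) A subsystem that contains all Bayes paths of $S$ has the same Bayes paths as $S$. In particular, the set of Bayes paths and the core are insensitive rules. (ii) Whether a given path is a Bayes path of $S$ can be decided in polynomial time.*

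PROOF. For every $P\in\mathcal M$, such a subsystem has the same maximal expected gain as $S$, and the same maximisers. A dominated path is never Bayes. This proves (i).

A path $\pi$ of $S$ is Bayes if and only if there are $P\in\mathcal M$ and numbers $v(k,x)$ with $v(\cdot,\dagger)=0$, $v(0,x_0)=P(J(\pi))$, and $v(k,x)\ge P(g)+v(k+1,y)$ for every transition $(k,x,u,y,g)$. For necessity take the value function under $P$, and for sufficiency sum the inequalities along paths. This is a linear feasibility problem. ∎

### 2.3 Pits

Given rational gambles $Z,H_1,\dots,H_r$ and a system $T$, write
$$Z(t)=Z+\sum_{i=1}^r t_iH_i,\qquad \varphi_T(t)=\max_{\pi\text{ a path of }T}\underline P\big(J(\pi)-Z(t)\big).$$
The function $\varphi_T$ can only increase when branches are added. If $\varphi_T(t)\ge y+\eta$, then a path with gain $Z(t)+y$ is $\eta$-dominated in any system that contains both it and $T$.

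**Definition 4** *A* pit *of dimension $r$ consists of such gambles, a system $T_0$, a one-path branch $B_0$ for $T_0$ with gain $Z$, and rationals $\kappa>0$ and $0<w<1$, such that*
$$\varphi_{T_0}(t)\ge\kappa(|t|^2-w^2)\qquad\text{for all }t\in[-1,1]^r.$$
*A rule $\Phi$* notices *the pit if $\Phi(T_0\cup B_0)\ne\Phi(T_0)$.*

**Lemma 5** *If $\Phi$ is insensitive and $\Phi(S)\ne\Phi(\operatorname{core}(S))$ for some $S$, then $\Phi$ notices a pit of dimension one.*

PROOF. Call it a *midpoint extension* of a system to add a one-path branch with gain $(U+V)/2-\delta$, where $U$ and $V$ are gains of the system and $\delta>0$ is rational. We first show that some midpoint extension changes the value of $\Phi$.

Put $S'=\operatorname{core}(S)$, and let $\pi$ be a path of $S$ but not of $S'$. For every $P\in\mathcal M$, some path of $S'$ has a strictly higher expected gain than $\pi$. By the minimax theorem, some convex combination $Y$ of gains of $S'$ satisfies $\underline P(Y-J(\pi))>0$. By continuity, we may take $Y$ to be the average of $2^p$ such gains, with $p\ge1$ and repetitions allowed. Averaging in pairs for $p$ rounds, we obtain by midpoint extensions a path with gain $Y-p\delta$. For small $\delta$ it dominates $\pi$.

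Do this for every such $\pi$, and let $E$ be the union of all added branches, named so as to be branches for $S$. Insensitivity gives $\Phi(S\cup E)=\Phi(S'\cup E)$. These two systems arise from $S$ and $S'$ by midpoint extensions. Since $\Phi(S)\ne\Phi(S')$, one of the extensions changes $\Phi$.

Let that extension add $B_0$, with gain $Z=(U+V)/2-\delta$, to $T_0$. Put $H_1=(V-U)/2$ and $\kappa=\|H_1\|+\delta$. Then $V-Z(t)=\delta+(1-t)H_1$ and $U-Z(t)=\delta-(1+t)H_1$. Hence, for $|t|\le1$,
$$\varphi_{T_0}(t)\ge\delta-\|H_1\|(1-|t|)\ge\delta-\kappa(1-t^2).$$
Any rational $w\in(0,1)$ with $w^2\ge1-\delta/\kappa$ completes the pit. ∎

## 3 The Cost of Insensitivity

### 3.1 A General Reduction

A rule that notices a pit need not solve a hard problem at any place we could name in advance. We therefore fill the pit in thin slices. Once it is full, the rule no longer notices $B_0$, so it must have noticed one of the slices. That slice lies in a much narrower pit, and we can repeat the operation. The proof combines a hybrid argument, as used in cryptography, with the device of sliding a paraboloid, familiar from elliptic equations.

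**Proposition 6** *Fix a pit of dimension $r$ and $\alpha>0$. There are a constant $c_0>0$, rationals $\eta_K\ge c_0K^{-2-\alpha}$ computable in time polynomial in $\log K$, and an algorithm with the following properties.*

*(i) Its input is an integer $K\ge2$ and vectors $a_0,\dots,a_n\in\mathbb Z^r$ with $1+\sum_{i=0}^n|a_i|_\infty\le K$. It runs in time polynomial in $n$ and $\log K$, and may ask whether $\Phi(T)=\Phi(T')$ for systems that it constructs.*

*(ii) If $\Phi$ is $\eta_K$-insensitive and notices the pit, it decides whether $a_0=\sum_{i=1}^n z_ia_i$ for some $z\in\{0,1\}^n$.*

*(iii) The rule is evaluated, and its insensitivity is used, only on systems made of $T_0$ and branches whose gains have the form $Z(t)+y$, with $t\in[-1,1]^r$ and $|y|\le(4r+3)\kappa$.*

PROOF. *Parameters.* Choose $\theta\in(0,1/2]$ with $1/\theta$ an integer and $(1+2\theta)w<1$. Then choose a multiple $m$ of $1/\theta$ so large that $m^\alpha\ge1/\theta$ and
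$$\gamma:=1-(1+2\theta)\,w\,\frac m{m-1}>0.$$
Put $\kappa_j=\theta^j\kappa$ and $w_j=w/m^j$. Let $D$ be the least positive integer with $8Kw_D\le\gamma$, and put $\eta=\eta_K=\kappa_Dw_D^2$. We have $m^D=O(K)$ and $\eta\ge\kappa w^2m^{-(2+\alpha)D}$, which gives the stated bound on $\eta_K$.

Let $\mu$ be the power of $1/2$ with $4w_D\le\mu<8w_D$, and let $G=\mu\mathbb Z^r\cap[-1,1)^r$. For a rational affine function $\ell$ on $\mathbb R^r$, say that a branch *lies on $\ell$* if all its gains belong to $\{Z(t)+\ell(t):t\in G\}$. Expanding the coordinates of $t$ in binary, we obtain a chain $B[\ell]$ with $O(D)$ steps that has exactly this set of gains.

A *witness of order $j$* consists of a system $T$, a branch $B$ for $T$ that lies on an affine function $\ell$, and a centre $c\in\mathbb R^r$, such that $\Phi(T\cup B)\ne\Phi(T)$ and
$$\varphi_T(t)\ge\ell(t)+\kappa_j(|t-c|^2-w_j^2)\qquad\text{for all }t\in G.\tag{1}$$
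The pit is a witness of order $0$, with $\ell=0$ and $c=0$.

*Filling the pit.* Consider a witness of order $j<D$. Write $\kappa'=\kappa_{j+1}$, $w'=w_{j+1}$, $\Delta=\kappa'w'^2/2$ and $I=2m^2(1+1/\theta)$. Define
$$q_i(t)=\ell(t)+\kappa'|t-c|^2-\kappa_jw_j^2+i\Delta,\qquad i=0,\dots,I,$$
so that $q_I(t)=\ell(t)+\kappa'(|t-c|^2+w_j^2)$. Let
$$\Sigma=\{c+(w'/r)z:\ z\in\mathbb Z^r,\ |z|_\infty\le(1+2\theta)mr\}.$$
For $s\in\Sigma$, the function $\ell_{i,s}(t)=q_i(t)-\kappa'|t-s|^2$ is affine. Call the chains $B[\ell_{i,s}]$, $s\in\Sigma$, *layer $i$*. Add layers $1,\dots,I$ to $T$ in this order, one chain at a time. We claim that, once layer $i$ is complete, the current system satisfies
$$\varphi(t)\ge q_i(t)-\Delta\qquad\text{for all }t\in G.\tag{2}$$

For $i=0$, when nothing has been added, this follows from (1). Let $i\ge1$. If $|t-c|_\infty\le(1+2\theta)w_j$, there is an $s\in\Sigma$ with $|t-s|\le w'/2$, whence $\varphi(t)\ge\ell_{i,s}(t)\ge q_i(t)-\Delta$. Otherwise, the inequality $(1-\theta)(1+2\theta)^2\ge1+\theta$ gives
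$$|t-c|^2-w_j^2\ge\theta(|t-c|^2+w_j^2),$$
and (1) yields $\varphi(t)\ge q_I(t)\ge q_i(t)$. This proves (2).

*Finding the next witness.* Let $T^p$ be $T$ with the first $p$ chains added, and let $T^*$ be the last of these systems. By (2), on $G$,
$$\varphi_{T^*}\ge\ell+\kappa'w_j^2-\Delta\ge\ell+\kappa'w'^2\ge\ell+\eta.$$
Hence $\Phi(T^*\cup B)=\Phi(T^*)$, whereas $\Phi(T^0\cup B)\ne\Phi(T^0)$. There is therefore a $p$, which we find by testing, with
$$\Phi(T^p)\ne\Phi(T^{p-1})\quad\text{or}\quad\Phi(T^p\cup B)\ne\Phi(T^{p-1}\cup B).$$
Let $T'$ be $T^{p-1}$ in the first case and $T^{p-1}\cup B$ in the second. Let the $p$th chain be $B[\ell_{i,s}]$. Layer $i-1$ is complete in $T'$, so (2) gives, on $G$,
$$\varphi_{T'}(t)\ge q_i(t)-2\Delta=\ell_{i,s}(t)+\kappa'(|t-s|^2-w'^2).$$
Thus $T'$, $B[\ell_{i,s}]$, $\ell_{i,s}$ and $s$ form a witness of order $j+1$. The centre has moved by at most $(1+2\theta)w_j$ in each coordinate. Summing over $j$, all centres and all points of the sets $\Sigma$ have maximum norm at most $1-\gamma$.

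*The final test.* Let $(T,B,\ell,c)$ now be the witness of order $D$. Choose $t^*\in\mu\mathbb Z^r$ with $|t^*-c|_\infty\le\mu/2$. Every other $t\in G$ has $|t-c|\ge\mu/2\ge2w_D$, so
$$\varphi_T(t)\ge\ell(t)+3\eta\qquad\text{for all }t\in G\setminus\{t^*\}.\tag{3}$$
Let $A$ be the chain whose gains are $Z(t)+\ell(t)+\eta$ for
$$t=t^*+\mu\Big(\sum_{i=1}^nz_ia_i-a_0\Big),\qquad z\in\{0,1\}^n.$$
These points belong to $G$, because $|t|_\infty<1-\gamma+\mu K<1$.

If no subset sums to $a_0$, then (3) shows that every path of $A$ is $\eta$-dominated by a path of $T$. Therefore
$$\Phi(T\cup A)=\Phi(T)\ne\Phi(T\cup B)=\Phi(T\cup A\cup B).$$
If some subset does, then $\varphi_{T\cup A}\ge\ell+\eta$ at $t^*$ as well as on the rest of $G$. Every path of $B$ is then $\eta$-dominated, and $\Phi(T\cup A)=\Phi(T\cup A\cup B)$. One test distinguishes the two cases.

*Sizes.* Each of the $D=O(\log K)$ rounds uses a constant number of chains and tests. The numbers $\kappa_j$ and $w_j$ and the coordinates of the points of all sets $\Sigma$ are bounded and have a common denominator with $O(D)$ bits. The coefficients of all our affine functions therefore have $O(D)$ bits too, and the running time is polynomial. Finally, on $[-1,1]^r$,
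$$|\ell_{i,s}-\ell|\le4r\kappa'+\kappa_j\le(2r+1)\kappa_j.$$
Since $\sum_j\kappa_j\le2\kappa$ and $\eta\le\kappa$, this proves (iii). ∎

### 3.2 $\underline P$-Maximality and $\mathcal M$-Maximality

**Theorem 7** *An insensitive rule $\Phi$ with $\Phi(S)\ne\Phi(\operatorname{core}(S))$ for even one system $S$ is NP-hard under polynomial-time Turing reductions. Consequently, if $\mathsf P\ne\mathsf{NP}$:*

*(i) a polynomial-time rule $\Phi$ is insensitive if and only if $\Phi(S)=\Phi(\operatorname{core}(S))$ for all $S$;*

*(ii) two systems are distinguished by some insensitive polynomial-time rule if and only if their sets of Bayes paths differ.*

PROOF. By Lemma 5, the rule notices a pit of dimension one. This pit is a fixed finite object, which can be built into an algorithm. Proposition 6 with $r=\alpha=1$ then reduces the NP-complete Subset Sum problem to $\Phi$.

This gives necessity in (i), and Lemma 3(i) gives sufficiency. For (ii), systems with the same Bayes paths have the same core. If instead $\pi$ is a Bayes path of only one of two systems, use the rule that reports whether $\pi$ is a Bayes path. By Lemma 3 it is insensitive and runs in polynomial time. ∎

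The two criteria that obey a Bellman equation in [1] are therefore related in a strong way. Any efficiently computable feature of the $\underline P$-maximal gains is already a feature of the $\mathcal M$-maximal ones. Write $\mathcal J_{\underline P}(S)$ and $\mathcal J_{\mathcal M}(S)$ for these two sets of gains.

**Corollary 8** *Assume $\mathsf P\ne\mathsf{NP}$, and let $f$ be any map from finite sets of gambles to strings. If $f(\mathcal J_{\underline P}(S))$ can be computed from $S$ in polynomial time, then $f(\mathcal J_{\underline P}(S))=f(\mathcal J_{\mathcal M}(S))$ for all $S$.*

PROOF. The rule $\Phi(S)=f(\mathcal J_{\underline P}(S))$ is insensitive. Let $S_1$ be a one-step system with the same set of gains as $S$. Theorem 7 gives $\Phi(S)=\Phi(S_1)=\Phi(\operatorname{core}(S_1))$. The gains of $\operatorname{core}(S_1)$ are exactly the Bayes gains of $S$. None of these is dominated, and any gain that exceeds a Bayes gain pointwise is itself Bayes. Hence $\mathcal J_{\underline P}(\operatorname{core}(S_1))=\mathcal J_{\mathcal M}(S)$. ∎

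### 3.3 $\underline P$-Maximinity

From here on the model is vacuous. Consider a rule that returns a path of every system. It has *ratio* $\rho\ge1$ if, whenever all transitions have non-positive gains, the worst-case loss $-\min J(\pi)$ of the returned path is at most $\rho$ times the least possible.

Every ratio above $1$ is attainable in polynomial time [7]. Bayes paths are known to achieve ratio $d$ and no better [7,11]. Theorem 7 transfers this limit to all insensitive polynomial-time rules.

**Corollary 9** *In the vacuous model, if $\mathsf P\ne\mathsf{NP}$, the least ratio of an insensitive polynomial-time rule is exactly $d$.*

PROOF. The first path that maximises the expected gain under the uniform distribution is found by ordinary dynamic programming. It is never dominated, so this rule is insensitive. A non-negative loss has its maximum between its mean and $d$ times its mean, so the rule has ratio $d$.

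For $\rho<d$, take a rational $y$ with $1/d<y<1/\rho$. Consider the one-step system with the gains $-\mathbb 1_\omega$, $\omega\in\Omega$, where $\mathbb 1_\omega$ is an indicator, and the constant gain $-y$. The last is not Bayes, since every distribution gives mass at most $1/d$ to some $\omega$. By Theorem 7, an insensitive polynomial-time rule returns a path of the core. Its loss is $1>\rho y$. ∎

### 3.4 Insensitivity with a Margin

The reduction uses paths that are only slightly dominated. We now determine how small the margin has to be. Call a system *bounded* if $\|J(\pi)\|\le1$ for all its paths. Call a path *$\varepsilon$-maximin* if its worst-case gain $\min J(\pi)$ is within $\varepsilon$ of the best possible. Below, $\varepsilon\in(0,1]$ is a fixed rational and $r=d-1$. Constants and polynomials may depend on $d$ and $\varepsilon$.

**Definition 10** *An* $\varepsilon$-scheme with exponent $\beta\ge0$ *is an algorithm that receives a power $\eta\le\varepsilon/2$ of $1/2$. It first draws a random table, without seeing any system, in time $\eta^{-\beta}\operatorname{poly}(\log(1/\eta))$. It then processes any bounded system $S$ deterministically, in time $\eta^{-\beta}\operatorname{poly}(|S|,\log(1/\eta))$. With probability at least $9/10$, the resulting rule must be $\eta$-insensitive on bounded systems and return an $\varepsilon$-maximin path for every one of them.*

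Deterministic algorithms are included, with an empty table.

We use a theorem of Abboud, Bringmann, Hermelin and Shabtay [12]. Under the Strong Exponential Time Hypothesis (SETH), for no $\delta>0$ can Subset Sum with $n$ positive integers and target $W$ be solved in time $W^{1-\delta}2^{o(n)}$. If SETH is assumed for bounded-error randomised algorithms, their reduction excludes such algorithms too.

**Theorem 11** *In the vacuous model, if randomised SETH holds and $\varepsilon<1/(128d^3)$, there is no $\varepsilon$-scheme with exponent $\beta<(d-1)/2$.*

PROOF. We construct a pit of dimension $r$. Put $Z=0$, $H_i=(\mathbb 1_i-\mathbb 1_d)/(4d)$, $\kappa=1/(16d^3)$ and $w=1/2$. For $t\in[-1,1]^r$, the values of $Z(t)$ sum to zero and $|t|_\infty/(4d)\le\|Z(t)\|\le1/4$. Hence
$$\min Z(t)\le-|t|_\infty/(4d^2)\le-\kappa|t|^2.$$
Let $T_0$ be the one-step system with gains $Z(s)+\kappa(|s|^2-1/8)$, where $s$ runs through a finite rational net of $[-1,1]^r$. If the net is fine enough, uniform continuity gives $\varphi_{T_0}(t)\ge\kappa(|t|^2-1/4)$. With a one-path branch $B_0$ of gain $0$, we have a pit.

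Every path of $T_0$ has worst-case gain at most $-\kappa/8<-\varepsilon$. A rule that returns $\varepsilon$-maximin paths must thus return the path of $B_0$ on $T_0\cup B_0$, and so it notices the pit. All systems in Proposition 6(iii) are bounded, because $1/4+(4r+3)\kappa<1$.

Suppose a scheme with $\beta<r/2$ exists, and choose $\alpha>0$ with $(2+\alpha)\beta<r$. Take a Subset Sum instance, and discard any numbers above the target $W$. Let $b$ be the least integer with $b^r>W$, and let $a_1,\dots,a_n\in\{0,\dots,b-1\}^r$ be the digit vectors of the numbers in base $b$. A subset sums to $W$ exactly when its vector sum is some $a_0\in\{0,\dots,n(b-1)\}^r$ with $\sum_ia_0(i)b^{i-1}=W$. Each coordinate of such an $a_0$ is determined modulo $b$ by the preceding ones. So there are at most $n^r$ such vectors, and they are easily listed.

Put $K=2nb$, and let $\eta$ be the largest power of $1/2$ not exceeding $\min\{\eta_K,\varepsilon/2\}$. Draw one table, and apply Proposition 6 to each $a_0$. With probability at least $9/10$ this decides the instance. The time is
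$$K^{(2+\alpha)\beta}\operatorname{poly}(n,\log W)=W^{(2+\alpha)\beta/r}\operatorname{poly}(n,\log W),$$
contrary to [12]. ∎

Dynamic programming with gains rounded to precision $\eta$ stores about $\eta^{-(d-1)}$ entries for each state. To match Theorem 11, we round only to about $\sqrt\eta$ and linearise a smooth objective within each cell. Each cell then has its own linear objective, so we can afford to examine only a few cells. A random perturbation of the objective will ensure that few are competitive. The next lemma is a discrete form of the exponential-shift argument of Miller, Peng and Xu [13].

**Lemma 12** *Let $u_i$ be finitely many reals, and let $E_i$ be independent integer variables with $\Pr(E_i\ge e)=2^{-e}$ for $e=0,1,\dots$. For $N\ge1$, the probability that more than $N$ of the $u_i+E_i$ are within $1$ of their maximum is at most $(3/4)^N$.*

PROOF. We may assume there are more than $N$ indices. Generate $u_i+E_i$ by a counter that starts at $u_i$, rises by one on heads and stops on tails. Always toss for a lowest running counter, and pause when only $N$ are running. If the last counter stopped at $u$, then all stopped counters are at most $u$ and all running ones are at least $u$.

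The event in question requires a stopped counter to be within $1$ of the final maximum. Then none of the $N$ running counters can rise by $2$ or more, which has probability $(3/4)^N$. ∎

**Theorem 13** *In the vacuous model, for every rational $\varepsilon\in(0,1]$ there is an $\varepsilon$-scheme with exponent $(d-1)/2$.*

PROOF. *A smooth objective.* We use Nesterov's smoothing [14]. Put $\lambda=\varepsilon/(16d)$ and
$$F_0(X)=\min_p\Big(p\cdot X+\frac\lambda2|p|^2\Big),$$
where $p$ ranges over the probability vectors with all entries at least $\lambda$. The gradient of $F_0$ is the minimiser, which is the projection of $-X/\lambda$ on this polytope. It is thus $1/\lambda$-Lipschitz, with entries at least $\lambda$. At rational points, $F_0$ and its gradient are computable exactly in polynomial time. Also $0\le F_0(X)-\min X\le2d\lambda$ when $\|X\|\le1$.

*The table.* Let $L$ be a positive integer, to be chosen below. For $1\le j\le L$, a *cell of level $j$* is a cube $Q=2^{-j}(z+[0,1)^r)\subseteq[-4,4)^r$ with $z\in\mathbb Z^r$. Its *corner* is $t_Q=2^{-j}z$.

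Fix a continuously differentiable $\psi\colon\mathbb R\to[0,1]$, piecewise polynomial with rational data, that equals $1$ on $[-1,2]$ and vanishes outside $(-2,3)$. Put $\psi_Q(t)=\prod_i\psi(2^jt_i-z_i)$.

The table consists of independent variables $E_Q$, one for each cell, distributed as in Lemma 12. There are at most $2^{r(L+3)+1}$ cells. So, with probability at least $15/16$,
$$E_Q\le r(L+3)+4\qquad\text{for all }Q.\tag{4}$$
We abandon the draw as soon as (4) fails. With $\xi=\xi_0/L$, define
$$R(t)=\xi\sum_{j=1}^L4^{-j}\sum_{Q\text{ of level }j}E_Q\,\psi_Q(t).$$
At any point, at most $5^r$ terms of each level are non-zero. The gradient of $\psi_Q$ has size $O(2^j)$ and is $O(4^j)$-Lipschitz. Under (4), a sufficiently small rational constant $\xi_0>0$ therefore ensures that $0\le R\le\lambda$ and $\sum_i|\partial_iR|\le\lambda$. Moreover, $\nabla R$ is $O(L)$-Lipschitz.

Put $\tau(X)=(X(i)-X(d))_{i=1}^r$ and $F(X)=F_0(X)+R(\tau(X))$. Then $F$ is non-decreasing, $F(X+y)=F(X)+y$ for constants $y$, and
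$$0\le F(X)-\min X\le\varepsilon/4\qquad\text{when }\|X\|\le1.\tag{5}$$
We can write $F(X)=X(d)+f(\tau(X))$, where $\nabla f$ is $O(L)$-Lipschitz. With each cell we associate the affine functional
$$F_Q(X)=X(d)+f(t_Q)+\nabla f(t_Q)\cdot(\tau(X)-t_Q).$$

*The rule.* Let $\delta_k$ be the largest power of $1/2$ not exceeding $(k+2)^{-2}$. For a transition at time $k$ with gain $g$, round the coordinates of $\tau(g)$ down to multiples of $2^{-L}\delta_k$. Let $\hat\tau(\pi)$ be the sum of these rounded vectors along $\pi$. Since $\sum_k\delta_k<1$, we have $|\hat\tau(\pi)-\tau(J(\pi))|_\infty\le2^{-L}$. In a bounded system, $\hat\tau(\pi)\in[-3,3]^r$.

Say that $\pi$ *belongs to* $Q$ if $\hat\tau(\pi)\in Q$. If $Q$ has level $j$, then $|\tau(J(\pi))-t_Q|_\infty\le2^{1-j}$, and Taylor's theorem gives
$$|F_Q(J(\pi))-F(J(\pi))|\le CL4^{-j},\tag{6}$$
for an integer constant $C$ that does not depend on $L$.

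Let $h\ge0$ be the least integer with $CL4^{-h}\le\xi/8$, so that $4^h=O(L^2)$. Now choose $L$ least such that $h<L$ and $2CL4^{-L}<\eta$. Then $4^L=O(\eta^{-1}\log(1/\eta))$.

The *score* of $\pi$ is $F_Q(J(\pi))$, where $Q$ is the cell of level $L$ to which $\pi$ belongs. Our rule returns the first path $\pi^*$ of highest score. Let $v^*$ be the maximum of $F(J(\pi))$ over the paths of the system. By (6),
$$F(J(\pi^*))\ge v^*-2CL4^{-L}>v^*-\eta.\tag{7}$$
With (5), this shows that $\pi^*$ is $\varepsilon$-maximin. It also shows that $\pi^*$ is not $\eta$-dominated, since an $\eta$-dominating path would have an $F$-value above $v^*$. The score of a path does not depend on the other paths of the system. So $\pi^*$ is still returned after $\eta$-dominated paths are omitted, and the rule is $\eta$-insensitive. It remains to compute $\pi^*$ quickly.

*Examining one cell.* Given $Q$, we can find the first path that maximises $F_Q(J(\pi))$ among those belonging to $Q$, or learn that there is none, in time $2^{rL}\operatorname{poly}(|S|,L)$. Work backwards in time. For every time, state and rounded sum of the remaining transitions, keep the first continuation that maximises the linear part of $F_Q$.

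Continuations from one time and state can be preceded by a common initial segment, so their rounded sums lie in a cube of side $6$. The coordinates of these sums are multiples of $2^{-L}\delta_{|S|}$. This gives the time bound.

*Few cells are promising.* For a cell to which some path of $S$ belongs, let $v(Q)$ be the maximum of $F(J(\pi))$ over those paths. Call a cell of level $j$ *promising* if $v(Q)\ge v^*-\xi4^{-j}$. These definitions make sense whether or not (4) holds.

Fix $S$ and $j$, and divide the cells of level $j$ into $4^r$ classes according to $z$ modulo $4$. If $\pi$ belongs to $Q$, then at $\tau(J(\pi))$ we have $\psi_Q=1$, and $\psi_{Q'}=0$ for every other $Q'$ in the class of $Q$. Condition on all table entries outside one class. Within that class,
$$v(Q)=\xi4^{-j}(u_Q+E_Q)$$
for fixed numbers $u_Q$. Apply Lemma 12 with $N=5(|S|+L+r+2)$. Since $(3/4)^5<1/4$, the class has more than $N$ promising cells with probability at most $4^{-(|S|+L+r+2)}$.

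There are at most $2^s$ systems of size $s$. Summing over all bounded systems, levels and classes gives a probability of at most $1/64$. Thus, with probability greater than $9/10$, (4) holds and *every* bounded system has $O(|S|+L)$ promising cells at each level. Fix such a table.

*The search.* We go through the levels $j=1,\dots,L-h$. The candidates are all cells at level $1$, and afterwards the subcells of the cells kept at the previous level. Put $e_j=\xi4^{-j}/8$.

For each candidate $Q$, examine its $2^{rh}=O(L^r)$ subcells of level $j+h$. Discard $Q$ if no path belongs to it. Otherwise, by (6), the best value found estimates $v(Q)$ within $e_j$. Keep the candidates whose estimates are within $4e_j$ of the best estimate.

No estimate exceeds $v^*+e_j$. By (7) and $j+h\le L$, the cell of $\pi^*$ has an estimate of at least $v^*-3e_j$. By induction, this cell is always a candidate and is always kept. Every kept cell then has $v(Q)\ge v^*-8e_j$, and so is promising.

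Finally, examine all subcells of level $L$ of the cells kept at level $L-h$. Comparing the results yields $\pi^*$. We have examined $\operatorname{poly}(|S|,L)$ cells, in total time
$$2^{rL}\operatorname{poly}(|S|,L)=\eta^{-r/2}\operatorname{poly}(|S|,\log(1/\eta)).$$
For any other table, we stop the computation when this bound is reached. Drawing the table takes time $2^{rL}\operatorname{poly}(L)$. ∎

## 4 A Numerical Example

Return to the paths of the Introduction. Let $T_0$ offer $\langle-10,0\rangle$ and $\langle0,-10\rangle$. Let $B_0$ offer the hedge $Z=\langle-6,-6\rangle$, collected in three steps with the constant gains $-2.1$, $-2.1$ and $-1.8$.

A simple approximation algorithm rounds the gain of each step down to an integer and solves the rounded maximin problem. It values the hedge at $-8$ and selects it. Now add a one-step path with gain $\langle-7,-7\rangle$. The hedge dominates this path by a margin of $1$, yet the algorithm switches to it.

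This particular defect is easy to repair, but no polynomial-time repair that keeps the hedge works on all systems, unless $\mathsf P=\mathsf{NP}$. Indeed, with $H_1=\langle5,-5\rangle$ we find
$$\varphi_{T_0}(t)=5|t|-4\ge5(t^2-0.81)\qquad\text{for }|t|\le1.$$
So we have a pit with $\kappa=5$ and $w=0.9$. In Proposition 6 we may take $\alpha=1$, $\theta=1/40$ and $m=40$, which gives $\gamma=2/65$. Each round makes the pit forty times narrower. After a number of rounds linear in the input length, any insensitive rule that selects this one hedge is deciding Subset Sum.

## 5 Conclusion

Insensitivity is easy to satisfy in the definition of a criterion, and expensive to satisfy in an algorithm. Unless $\mathsf P=\mathsf{NP}$, the Bayes paths that underlie $\mathcal M$-maximality are all that an insensitive polynomial-time rule can respond to, whether or not it uses a Bellman equation. For worst-case gains in bounded systems, a margin $\eta$ removes this obstacle at a cost of about $\eta^{-(d-1)/2}$. For small fixed errors, randomised SETH leaves no room to lower that exponent.

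The lower bounds rely on an unrestricted horizon, since for a fixed horizon all paths can be listed in polynomial time. They also concern rules with a definite output, possibly after a table has been drawn. We have not treated randomised rules for which only the distribution of the output must be insensitive. Nor do we know whether the table in Theorem 13 can be constructed deterministically in the same time.

## References

[1] G. de Cooman, M. C. M. Troffaes, Dynamic programming for deterministic discrete-time systems with uncertain gain, International Journal of Approximate Reasoning 39 (2005) 257–278.

[2] N. Huntley, M. C. M. Troffaes, Normal form backward induction for decision trees with coherent lower previsions, Annals of Operations Research 195 (2012) 111–134.

[3] P. Serafini, Some considerations about computational complexity for multi objective combinatorial problems, in: Recent Advances and Historical Development of Vector Optimization, Springer, 1987.

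[4] G. Yu, J. Yang, On the robust shortest path problem, Computers & Operations Research 25 (1998) 457–468.

[5] H. Fargier, G. Jeantet, O. Spanjaard, Resolute choice in sequential decision problems with multiple priors, in: Proceedings of IJCAI, 2011.

[6] F. Bökler, M. Ehrgott, C. Morris, P. Mutzel, Output-sensitive complexity of multiobjective combinatorial optimization, arXiv:1610.07204 (2016).

[7] H. Aissi, C. Bazgan, D. Vanderpooten, Min–max and min–max regret versions of combinatorial optimization problems: a survey, European Journal of Operational Research 197 (2009) 427–438.

[8] M. K. Camara, Computationally tractable choice, in: Proceedings of the ACM Conference on Economics and Computation, 2022.

[9] H. G. Rice, Classes of recursively enumerable sets and their decision problems, Transactions of the American Mathematical Society 74 (1953) 358–366.

[10] J. Huber, J. W. Payne, C. Puto, Adding asymmetrically dominated alternatives: violations of regularity and the similarity hypothesis, Journal of Consumer Research 9 (1982) 90–98.

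[11] C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten, The power of the weighted sum scalarization for approximating multiobjective optimization problems, arXiv:1908.01181 (2019).

[12] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, ACM Transactions on Algorithms 18 (1) (2022).

[13] G. L. Miller, R. Peng, S. C. Xu, Parallel graph decompositions using random shifts, in: Proceedings of SPAA, 2013.

[14] Yu. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming 103 (2005) 127–152.
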